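# Flat Loss from a Blind Start: Grokking in Modular Addition from iid Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does learning on a cross-entropy plateau require initial weights that already know the task? We prove that it does not. Kumar and Sankaranarayanan showed that a ReLU network trained on modular addition with Polar updates can recover held-out accuracy at flat positive loss, provided that it starts from engineered weights. We obtain such a recovery from iid hidden weights and a zero head, at polynomial width, for every training density and every prescribed loss level. Held-out accuracy passes from exactly zero to exactly one. The entries follow a sparse two-point law; the Gaussian case remains open. A second theorem, from constructed weights, strengthens each conclusion of their random-split theorem. It raises the gain in the Fourier fraction from $O(1/p)$ to more than $0.13$ and lowers the width from about $p^4$ to $p^2$.

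## 1 Introduction

Networks trained on modular addition can memorize their training pairs well before they predict unseen ones [1]. Kumar and Sankaranarayanan [2] asked whether this delayed recovery can occur while the training cross-entropy (CE) stays level at a positive value, and proved two theorems showing that it can. Both start from hidden units built from arithmetic intervals, with a head designed for them. Their experiments start from iid weights, and they name the gap between the two as a limit of their theory. Their theorems also involve a trade-off: a constant gain in the Fourier fraction $A_H$ comes only at a loss near $\log p$, while at low loss the gain is $O(1/p)$. We therefore ask:

> *Can training find the addition rule on a CE plateau when the initial weights carry no information about the rule or the data? And can the features change by a constant amount when the plateau is low?*

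**Our Contributions.** We answer both questions affirmatively, in separate theorems, for the model and optimizer of [2].

- **Recovery from iid weights (Theorem 4.1).** The network fits the training set after one update and settles at a prescribed loss. It misclassifies every held-out pair throughout the first half of the run and classifies every one correctly at the end. Both layers train with weight decay.
- **A constant Fourier gain at any loss (Theorem 4.2).** From an open set of constructed weights, $A_H$ rises at every update by an amount independent of $p$. A train-only refit recovers at the first update and the network at the last.

| | [2, Thm 4.1] | [2, Thm 4.2] | Theorem 4.1 | Theorem 4.2 |
|---|---|---|---|---|
| Initialization | constructed | constructed | **iid** | constructed |
| Split | quadratic residues | density $4/5$ | any density | any density |
| Loss level | near $\log p$ | any positive | any positive | any positive |
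| Held-out accuracy | $0\to1$ | $0\to1-\epsilon$ | $0\to1$ | $0\to1$ |
| Gain in $A_H$ | $>0.0998$ | $\Theta(1/p)$ | $\ge1/(p\log^{17}p)$ | $\mathbf{>0.13}$ |
| Width | $\sim p^3/2$ | $\sim p^4$ | $p^{O(1)}$ | $\mathbf{p^2}$ |

Here "any positive" means that the level can be prescribed arbitrarily small. Section 2 discusses earlier work, Section 3 fixes notation, Section 4 gives the theorems, and Section 5 lists what remains open. Appendices A–C contain the proofs.

## 2 Related Work

**Plateaus and provable grokking.** The closest work is [2]. We take its setting and observables, and three of its devices: large negative weights that confine a unit to a rectangle, units active only on held-out pairs, and continuity around a frozen-head run. Grokking has also been proved through a change of implicit bias [3] and in ridge regression [4]. For modular addition, Mohamadi et al. [5] prove lower bounds for permutation-equivariant kernels and generalization bounds for norm-bounded quadratic networks.

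**Fourier features.** The cosine heads of Theorem 4.2 follow the circuits described in [6, 7]. He et al. [8] analyze competition between frequencies for quadratic activation at small initialization, and Wang et al. [9] derive leading-order Fourier dynamics for smooth activations. We know of no earlier result that follows a ReLU network on this task from iid weights to correct held-out predictions.

**Selection among neurons.** In Theorem 4.1, rare units grow faster than the rest. Edelman et al. [10] used width and sparse initialization to obtain such lucky neurons for parities, and Varma et al. [11] explain grokking by the greater efficiency of a generalizing circuit. What is new here is a growth rate governed by additive energy, and the argument that converts it into held-out accuracy.

## 3 Problem Setup

### 3.1 Task, model, and updates

Let $p$ be prime. A *cell* $(a,b)\in\mathbb F_p^2$ is identified with the input $x=(e_a,e_b)\in\mathbb R^{2p}$ and has label $y(x)=a+b$. A *$\rho$-random split* puts each cell in the training set $S$ independently with probability $\rho$; the other cells are held out.

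The network is $f(x)=Vh(x)$, with $h(x)=\mathrm{ReLU}(Wx)$, $W\in\mathbb R^{M\times2p}$ and $V\in\mathbb R^{p\times M}$. Let $L$ be the mean CE on $S$, and put $F=-\nabla_WL$ and $G=-\nabla_VL$, with $\mathrm{ReLU}'(0)=0$. Training follows
$$
W_{t+1}=(1-\eta_W\lambda_W)W_t+\eta_W\frac{\mathrm{pol}(F_t)}{\sqrt{\mathrm{rank}\,F_t}},\qquad
V_{t+1}=(1-\eta_V\lambda_V)V_t+\eta_V\frac{G_t}{\|G_t\|_F}.\tag{1}
$$
Here $\mathrm{pol}$ replaces each positive singular value by one, and a zero gradient contributes no step.

A *level* is any $L_*\in[1/p,\log p)$; it may depend on $p$. Its logit contrast $m\in(0,2\log p]$ is defined by $\log(1+(p-1)e^{-m})=L_*$.

### 3.2 The Fourier fraction and the refit

Let $H\in\mathbb R^{p^2\times M}$ have rows $h(x)^\top$. Let $\mathsf C$ subtract the grid mean, and let $P_{\rm add}$ project onto mean-zero functions of $a+b$. The Fourier fraction is
$$A_H=\|P_{\rm add}H\|_F^2/\|\mathsf CH\|_F^2.$$

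Let $T$ have rows $T_x=e_{y(x)}-\mathbf 1/p$. The refit with penalty $\tau>0$ has scores $H\hat B$, where $\hat B$ minimizes $\|H_SB-T_S\|_F^2+\tau\|B\|_F^2$. Its normalized held-out error is
$$E_{\rm ref}=\|H_{S^c}\hat B-T_{S^c}\|_F^2/\|T_{S^c}\|_F^2.$$

## 4 Main Theoretical Results

### 4.1 Delayed recovery from iid weights

**Idea of the proof.** Each initial weight is positive with small probability and very negative otherwise. A unit is therefore confined to a random rectangle $A\times B$. Most live units see one cell; they memorize the training set and hold the loss at $L_*$. Larger rectangles are rarer, but they grow exponentially, and fastest when many of their cells share a sum. These come to decide the held-out predictions while they are still too small to affect the loss.

**Theorem 4.1 (iid initialization).**

**Parameters.** There is an absolute even constant $K$ for which the following holds. Fix $\rho\in(0,1)$, a prime $p\ge p_0(\rho)$ and a level $L_*$. Put $q=p^{-K-3}$, $M=pq^{-K}$, $\gamma=\log^{-2}p$ and $\gamma'=\gamma/K^3$. Use (1) with
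$$
\eta_W=\tfrac\gamma2\sqrt{\rho p(2p-1)},\qquad \eta_W\lambda_W=\gamma,\qquad \eta_V=m\gamma'p\sqrt\rho,\qquad\eta_V\lambda_V=\gamma'.
$$
There are a horizon $J\asymp\log^3p$, a time $t_0=o(J)$ and a number $\Theta=p^{O(1)}$, all depending only on $p$, with the following property.

**Sampling and initialization.** Draw a $\rho$-random split and set $V_0=0$. Independently of the split, draw the entries of $W_0$ iid, equal to $[2(1-\gamma)q\sqrt M]^{-1}$ with probability $q$ and to $-\Theta$ otherwise. With probability at least $1-2/p$:

(i) **Training fit and CE plateau.** Training accuracy is one for $1\le t\le J$, and
$$|L_t/L_*-1|\le\log^{-6}p\qquad(t_0\le t\le J).$$

(ii) **Early failure.** For $1\le t\le J/2$, the network and the refit, with any penalty, have held-out accuracy zero.

(iii) **Late recovery.** For $(1-\frac1{10K})J\le t\le J$, both have held-out accuracy one.

(iv) **Fourier gain.** For $1\le t\le J/2$,
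$$A_H(H_J)-A_H(H_t)\ge\frac1{p\log^{17}p}.$$

**Interpretation.** The initial law is unchanged by arbitrary relabelings of either operand or of the classes, so the rule can enter only through the training labels. The windows are fixed before sampling, and failure and recovery each occupy a constant share of the plateau. The cumulative head decay $J\eta_V\lambda_V$ is at least $\frac32\log p$, whereas the theory in [2] keeps it below one.

**Proof outline.** Appendix B shows that the one-cell units are stable and that every other unit is controlled by a linear recursion. Dilating a rectangle about a held-out cell fixes that cell's label and permutes the other labels. Wrong votes are thus spread over $p-1$ classes, while correct votes add up. A combinatorial lemma supplies enough correct votes: every fast-growing rectangle has a cell with a repeated sum whose removal barely slows its growth.

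### 4.2 A constant Fourier gain at every loss level

**Idea of the construction.** One-cell units again hold the loss. Units supported on large rectangles start almost silent and receive a vanishing share of each Polar step. Because each of their weights acts on about $p/3$ cells, that share is enough for them to dominate the feature table.

**Theorem 4.2 (Constant gain).**

**Parameters.** Fix $\rho\in(0,1)$, an integer $J\ge1$ and $\kappa>0$. Let $p$ be a sufficiently large prime, $L_*$ a level, and $M\ge p^2$. As in [2], use the refit penalty $\tau_t=\kappa\|H_{t,S}\|_F^2/[4p(p-1)]$.

**Sampling and initialization.** There are $\eta_W,\lambda_W,\eta_V>0$, fixed before sampling, with the following property. With probability at least $1-1/p$ over a $\rho$-random split, every trajectory of (1) with $\lambda_V=0$ from some nonempty open subset of $\mathbb R^{3pM}$ obeys:

(i) **Training fit and CE plateau.** For $0\le t\le J$, training accuracy is one and $|L_t/L_*-1|<p^{-1/3}$.

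(ii) **Delayed recovery.** Held-out accuracy is zero for $t<J$ and one at $t=J$.

(iii) **Refit first.** At $t=0$, the refit has held-out accuracy zero and $E_{\rm ref}>1$. For $1\le t\le J$, it has $E_{\rm ref}<p^{-1/3}$ and held-out accuracy at least $1-2p^{-1/3}$.

(iv) **Fourier gain.** For some $c(\rho,J)>0$ and every $t<J$,
$$A_H(H_{t+1})-A_H(H_t)>c(\rho,J),\qquad A_H(H_J)-A_H(H_0)>0.13.$$

**Interpretation.** For large $p$, each clause strengthens the corresponding clause of [2, Theorem 4.2]. Clauses (i), (ii) and (iv) also hold on the quadratic-residue split of [2, Theorem 4.1].

**Proof outline.** Appendix C computes a frozen-head run entrywise, bounds the refit by a sampling inequality, and concludes by continuity.

## 5 Discussion

Recovery on a CE plateau does not need engineered weights. However, Theorem 4.1 does not cover the centered Gaussian law of the experiments in [2], and its constant $K$ is enormous. Its Fourier bound is a polylogarithmic factor below the $1/p$ obtained from constructed weights in [2], and it does not order the refit and the network.

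In Theorem 4.2 the initial head encodes the rule, and the head step and open set come from continuity. Both features are shared with [2, Theorem 4.1]; in [2, Theorem 4.2] the head is fitted to training data and the step and radius are explicit.

In both of our theorems, the certified held-out margins are small, the prime threshold is not calibrated, and nothing is claimed after time $J$. A constant Fourier gain from Gaussian weights is the natural next problem.

---

## Appendix A. Shared estimates

Throughout, $p$ is large, $\|\cdot\|$ is the Euclidean or operator norm, and $O(\cdot)$ applied to an array is entrywise. Constants may depend on $K$ and $\rho$, and in Appendix C on $\rho,J,\kappa$.

**Concentration.** Besides the Hoeffding, Chernoff and bounded-differences inequalities, we use two results.

- A $p\times p$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt p)$, except with probability $2e^{-p}$ [12, Theorem 4.4.5].
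- Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then $\Pr(\lambda_{\min}(X)\le\mu_-/2)\le de^{-\mu_-/(8b)}$, and $\Pr(\|X\|\ge s)\le d\,2^{-s/b}$ for $s\ge6\mu_+$ [13, Theorem 1.1].

Call $S$ *regular* if every row and column contains $\rho p+O(\sqrt p\log p)$ training cells, and its indicator matrix is within $O(\sqrt p)$ of $\rho\mathbf 1\mathbf 1^\top$ in operator norm. A random split is regular with probability $1-O(p^{-2})$.

All inputs lie in $\mathcal E=(\mathbf 1,-\mathbf 1)^\perp$, and the full-grid sum $\sum_xx x^\top$ is at least $pI$ on $\mathcal E$. Regularity therefore gives
$$\textstyle\sum_{x\in S}xx^\top\succeq\frac12\rho p\,I\quad\text{on }\mathcal E.\tag{2}$$

**The Polar step.** Both theorems use $\eta_W=\frac\gamma2\sqrt{\rho p(2p-1)}$ and $\eta_W\lambda_W=\gamma$. Suppose the rows of $F$ are a common positive multiple of vectors $\phi_j$, and $\Sigma=(\rho p)^{-1}\sum_j\phi_j\phi_j^\top$ has range $\mathcal E$. With the inverse root taken on $\mathcal E$, (1) reads
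$$w_j\leftarrow(1-\gamma)w_j+\tfrac\gamma2\Sigma^{-1/2}\phi_j.\tag{3}$$

**Lemma A.1.** Let $\Sigma\succeq0$ have range $\mathcal E$, with $\Sigma\succeq cI$ on $\mathcal E$. Suppose its diagonal $D$ has entries in $[c,C]$ and its other entries are $O(1/p)$. Then $\Sigma^{-1/2}=D^{-1/2}+O(1/p)$. Moreover, for $\phi\in\mathcal E$ and $\mu\ge c$,
$$\|\Sigma^{-1/2}\phi-\mu^{-1/2}\phi\|_\infty=O(\|\Sigma\phi-\mu\phi\|_\infty).$$

*Proof.* Add the projector onto $\mathcal E^\perp$ to obtain $\Sigma'=D+O_1\succeq\min(c,1)I$, with $O_1=O(1/p)$. This changes the inverse root by $O(1/p)$ and does not change its action on $\mathcal E$. With $R=(D+s)^{-1}$,
$$(\Sigma'+s)^{-1}=R-RO_1R+RO_1(\Sigma'+s)^{-1}O_1R.$$
The columns of $O_1$ have norm $O(p^{-1/2})$, so the last two terms are $O(p^{-1}(1+s)^{-2})$. Integrating against $ds/(\pi\sqrt s)$ gives the first claim.

The same bound shows that $(\Sigma'+s)^{-1}$ has $\ell_\infty$ operator norm $O(1/(1+s))$. For the second claim, integrate
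$$(\Sigma'+s)^{-1}\phi-(\mu+s)^{-1}\phi=-(\mu+s)^{-1}(\Sigma'+s)^{-1}(\Sigma\phi-\mu\phi).\qquad\blacksquare$$

**Confinement.** Set $\Theta=(1-\gamma)^{-J}(2+2J\eta_W)$. Apart from decay, a weight moves by at most $\eta_W$ per update, and all our initial hidden weights are at most one. A unit therefore has preactivation at most $-1$, through time $J$, on every cell that uses a coordinate initialized at $-\Theta$.

**Residuals and loss.** Write
$$e_{y(x)}-\mathrm{softmax}f(x)=\ell_x\,(e_{y(x)}-\varpi_x),$$
where $\varpi_x$ is the softmax restricted to the wrong classes. If all true-versus-wrong logit contrasts equal $s$, then $\ell_x=\ell(s):=(p-1)/(e^s+p-1)$. We have $(\log\ell)'=-(1-\ell)$ and $|(\log\ell)''|\le1$. By concavity of $z\mapsto\log(1+z)$,
$$\text{all training contrasts in }[m-\eta,m+\eta]\ \Longrightarrow\ e^{-\eta}\le L/L_*\le e^{\eta}.\tag{4}$$

## Appendix B. The iid theorem

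Put $\Lambda=\log p$, $\delta=\Lambda^{-16}$ and $\theta=K^{-3}$.

### B.1 Patterns and their weights

A *pattern* $U=(A,B)$ is a pair of nonempty subsets of $\mathbb F_p$ of size $|U|=|A|+|B|\le K$. Its coordinates are $A$ in the left block and $B$ in the right block. We write $x\in U$ for $x\in A\times B$, and $r_U(c)$ for the number of cells of $U$ with label $c$.

For a nonempty set $R$ of cells of $U$, define
$$N_R=\sum_{x\in R}e_{y(x)}x^\top,\qquad\lambda(R)=\|N_R\|^2,\qquad\lambda_U=\lambda(A\times B).$$
This is a 0–1 matrix with at most $K$ ones in each row and column, and $2\le\lambda(R)\le2|R|\le|U|^2/2$.

Call $U$ *rich* if $\lambda_U\ge K^2/16$. Call $x\in U$ *light* if $2\le r_U(y(x))\le K/1000$.

**Lemma B.1.** If $K$ is a sufficiently large absolute constant, every rich pattern has a light cell. Removing a light cell from a rich pattern lowers $\lambda$ by at most $0.128$.

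*Proof.* By Dirichlet's theorem, a dilation moves $A\cup B$ into $(-p/4,p/4)$. We may thus treat $A$ and $B$ as sets of integers.

Suppose there is no light cell. List the repeated sums as $c_1>c_2>\cdots$ and put $A_j=A\cap(c_j-B)$, so that $|A_j|>K/1000$. If $d$ is a difference of elements of $A_j$ in two ways, then $c_j+d$ is a repeated sum. There are thus at most $j-1$ such $d>0$, and at most $2j-1$ in all. Writing $r$ for representation counts,
$$\sum_i|A_i\cap A_j|^2\le\sum_cr_{A_j+B}(c)^2=\sum_dr_{A_j-A_j}(d)\,r_{B-B}(d)\le(2j-1)K^2+K^2.$$
Hence at most $2j\cdot2000^4$ indices $i$ satisfy $|A_i\cap A_j|\ge K/2000^2$.

Starting from $j=1$, repeatedly select the least index whose set meets each previously selected set in fewer than $K/2000^2$ elements. The first 2000 selections need only indices up to an absolute constant $n_0$. If there were $n_0$ repeated sums, the selected sets would have a union of size greater than $2K-K/2>|A|$. So there are fewer than $n_0$.

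The rows of $N=N_{A\times B}$ indexed by repeated sums therefore have squared Frobenius norm at most $(n_0-1)K$. The remaining rows have Gram matrix at most $\sum_{x\in U}xx^\top$, whose norm is $|U|$. Thus $\lambda_U\le n_0K$, and $U$ is not rich once $K>16n_0$.

For the second claim, let $\sigma=\|N\|\ge K/4$, with nonnegative unit singular vectors $Nw=\sigma v$. Then $w_i\le\sqrt K/\sigma$ and $v_c\le2r_U(c)\sqrt K/\sigma^2$. Removing a cell $x$ of label $c$ lowers $\sigma$ by at most $v_c\,w^\top x\le4r_U(c)K/\sigma^3$. It lowers $\sigma^2$ by at most $8r_U(c)K/\sigma^2\le128\,r_U(c)/K$. ∎

Fix such an even $K\ge100$. Put
$$s_t=1-(1-\gamma')^t,\qquad\gamma_t=\gamma'/s_{t+1}\le\gamma'+\tfrac1{t+1},\qquad\xi_t=2\gamma't/\Lambda.$$
For $2\le\lambda\le K^2/2$, define $P_t=P_t(\lambda)$ and $Q_t=Q_t(\lambda)$ by $P_1=Q_1=1$ and
$$P_{t+1}=(1-\gamma)P_t+\tfrac{\gamma\lambda}2Q_t,\qquad Q_{t+1}=(1-\gamma_t)Q_t+\gamma_tP_t.\tag{5}$$
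Let $g=g(\lambda)\ge0$ solve $\theta g^2+(1+\theta)g=\lambda/2-1$. Then
$$0.99(\lambda/2-1)\le g\le\lambda/2-1,\qquad 0<g'\le\tfrac12.$$

**Lemma B.2.** Both sequences are nondecreasing, and $Q_t\le P_t\le\lambda Q_t/2$. For $\xi_t\le7$, we have $P_t^2\asymp p^{\xi_tg(\lambda)}$.

*Proof.* The first statements follow together by induction. For $t\le1+1/\gamma$, both sides of the last statement are $\asymp1$. Next, $Y_t=\theta P_t+(1+\theta g)Q_t$ satisfies
$$Y_{t+1}=(1+\gamma'g)Y_t+(1+\theta g)(\gamma_t-\gamma')(P_t-Q_t).$$
For $t\ge1/\gamma$, we have $0\le\gamma_t-\gamma'=O(\gamma'(1-\gamma')^t)$, which has bounded sum. Thus $Y_t\asymp(1+\gamma'g)^t\asymp e^{\gamma'gt}$. ∎

For $|U|\ge3$, define
$$\omega_t(U)=q^{|U|-2}P_t(\lambda_U)^2,\qquad\mu_t=p^{-2}\sum_{|U|\ge3}\omega_t(U).$$
Let $J$ be the first time at which $\mu_t\ge\delta$. It depends only on $p$.

**Lemma B.3.** We have $3\le\xi_J\le6.5$, and $\mu_t\le2\delta$ for $t\le J$. In addition:

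(a) For $t\le J/2$, patterns of size at least four contribute $O(q/p)$ to $\mu_t$.

(b) For $(1-\frac1{10K})J\le t\le J$, rich patterns contribute at least half of $\mu_t$.

*Proof.* Patterns of size $k$ with $g(\lambda_U)\le\bar g$ contribute
$$O\big(p^{-(K+2)(k-2)+\xi_t\bar g}\big),\tag{6}$$
and $\bar g=(k-2)(k+2)/4$ is always admissible. For $\xi_t\le3$, this gives $\mu_t=O(1/p)$.

For $A=B=\{1,\dots,K/2\}$, testing $N$ on the all-ones vector gives $\lambda_U\ge\frac4K\sum_cr_U(c)^2\ge K^2/3$. This pattern alone contributes at least $c\,p^{-K^2-K+0.99\xi_t(K^2/6-1)}$, which exceeds one once $\xi_t\ge6.4$. The bound $\mu_t\le2\delta$ follows from $P_{t+1}\le(1+\gamma K^2)P_t$.

(a) Here $\xi_t\le13/4$, so the exponent in (6) is at most $(k-2)(\frac{13}{16}(k+2)-K-2)$. This is convex in $k$ and at most $-K-4$ at both $k=4$ and $k=K$.

(b) A pattern that is not rich has $g\le(k-2)K/8$. This is immediate if $k+2\le K/2$, and otherwise it follows from $g\le K^2/32$. By (6), such patterns contribute $O(p^{-0.18K})$. On the other hand,
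$$\mu_t\ge c\,\delta\,p^{-(\xi_J-\xi_t)K^2/4}\ge c\,\delta\,p^{-0.1625K}.\qquad\blacksquare$$

In particular, $J\asymp\Lambda^3$, $\Theta=p^{O(1)}$, and
$$\textstyle\sum_{t\le J}(\gamma+\gamma_t)=O(\Lambda).\tag{7}$$

**Symmetry.** The weight $\omega_t$ is invariant under separate translations of $A$ and $B$ and under common dilations. By double counting, the patterns containing one given coordinate have total weight $O(p\mu_t)$. Those containing two given coordinates, or a given cell, have total weight $O(\mu_t)$.

Dilating $U\ni x$ about $x$ by $d\in\mathbb F_p^\times$ sends a label $c$ to $y(x)+d(c-y(x))$. A fixed wrong label therefore occurs in at most $K^2$ of the $p-1$ dilates. Averaging over $d$ gives
$$\sum_{U\ni x,\ c\in A+B}\omega_t(U)=O(\mu_t/p)\qquad(c\ne y(x)).\tag{8}$$

**The good event.** Call $U$ *complete at* $x\in U$ if all its other cells lie in $S$. Let $M_U$ count the units whose positive initial weights are exactly the coordinates of $U$, and put $\pi_U=M_U/(Mq^2)$. With probability at least $1-2/p$:

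- (E1) The split is regular.
- (E2) No unit has more than $K$ positive initial weights, and $\pi_U=q^{|U|-2}(1+O(p^{-1/3}))$ for every pattern.
- (E3) For every $x$ and $U\ni x$, at least $\frac12\rho^{K^2}(p-1)$ of the dilates of $U$ about $x$ are complete at $x$.

The first part of (E2) fails with probability at most $M\binom{2p}{K+1}q^{K+1}\le1/p$. The second follows from Chernoff's bound, since $\mathbb EM_U\ge p/2$. The count in (E3) has mean at least $\rho^{K^2}(p-1)$ and depends on at most $K^2p$ cells, each of influence at most $K^2$. It thus fails with probability $e^{-cp}$. The union bounds range over $p^{O(1)}$ choices. From now on we work on this event.

Averaging (E3) gives the form that we use:

> (E3′) In any family of patterns through $x$ that is closed under dilation about $x$, those complete at $x$ carry a constant fraction of the weight $\omega_t$.

### B.2 Claim I: the actual dynamics

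By confinement, units without a pattern are never active. Units with pattern $U$ are active only on cells of $U$, and they evolve identically. Write their hidden weights as $w_U/(q\sqrt M)$ and their heads as $ms_t(u_U-u_U^-)/(q\sqrt M)$, with $u_U,u_U^-$ defined below. Put $h_U(x)=\mathrm{ReLU}(w_U^\top x)$. Then
$$f(x)=ms_t\sum_{U\ni x}\pi_Uh_U(x)(u_U-u_U^-).\tag{9}$$

Let $\hat\ell_x=\ell_x/\ell(ms_t)$ and
$$Z^2=\frac1{\rho p^2}\sum_U\pi_U\Big\|\sum_{x\in S}h_U(x)\hat\ell_x(e_{y(x)}-\varpi_x)\Big\|^2.$$
The head update in (1) is reproduced exactly by
$$u_U\leftarrow(1-\gamma_t)u_U+\frac{\gamma_t}Z\sum_{x\in S}h_U(x)\hat\ell_x\,e_{y(x)},\tag{10}$$
together with the same recursion for $u_U^-$ with $\varpi_x$ in place of $e_{y(x)}$. Since $\gamma_0=1$, no initial values are needed. Both vectors are nonnegative and have the same sum, and $u_U$ is supported on the labels of the training cells of $U$.

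For $t\ge1$, the rows $w_U$ follow (3), as long as $\Sigma$ has range $\mathcal E$, with
$$\phi_U=\sum_{x\in S:\,h_U(x)>0}\hat\ell_x\langle u_U-u_U^-,e_{y(x)}-\varpi_x\rangle\,x,\qquad\Sigma=\frac1{\rho p}\sum_U\pi_U\phi_U\phi_U^\top.$$

Since $F_0=0$, at time 1 we have $w_U=\frac12$ on the coordinates of $U$. By (10), $u_U(c)$ is then $1+O(p^{-1/3})$ times the number of training cells of $U$ with label $c$.

For the one-cell pattern at $x\in S$, write $h_U(x)=1+\alpha_x$ and $u_U=(1+\beta_x)e_{y(x)}$. Call a set of cells *connected* if it is connected as a set of edges between left and right coordinates.

**Proposition B.4.** For $1\le t\le J$:

(a) $\|\alpha\|_\infty,\|\beta\|_\infty\le\Lambda^{-8}$.

(b) For $x\in S$, we have $f(x)=ms_t(e_{y(x)}+O(\Lambda^{-8}))$, and $\varpi_x(c)\in[\frac1{2p},\frac2p]$ for $c\ne y(x)$.

(c) Let $R$ be a connected set of cells of $U$ containing all its training cells. Then $\|u_U\|_1$, and $w_U$ on the coordinates met by $R$, are at most $CP_t(\lambda(R))$. If also $R\subseteq S$, then $w_U$ on those coordinates and $u_U$ on the labels of $R$ are at least $cP_t(\lambda(R))$.

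*Proof.* Parts (a) and (c) hold at time 1, and $\varpi_x$ is uniform at time 0. Assume (a) and (c) through time $t$, and the bound on $\varpi$ before time $t$.

*Step 1: logits and normalizers.* The earlier bounds on $\varpi$ give $u_U^-\le2\|u_U\|_1/p$. By (c) with $R=A\times B$, patterns of size at least three add $O(\delta)$ to the sum in (9). Hence, on $S$,
$$f(x)=ms_t\big[(1+\alpha_x)(1+\beta_x)e_{y(x)}+O(\delta)\big].$$
This proves (b). With $\Gamma_t=ms_t(1-\ell(ms_t))\in[0,2\Lambda s_t]$, it also gives
$$\hat\ell_x=1-\Gamma_t(\alpha_x+\beta_x)+O(\Lambda^{-14}).$$

Put $d=\beta-\Gamma_t(\alpha+\beta)$ and $d'=\alpha-\Gamma_t(\alpha+\beta)$; both are $O(\Lambda^{-7})$. The one-cell pattern at $x\in S$ has $\phi_U=(1+d_x+O(\Lambda^{-14}))x$. By the symmetry bounds, larger patterns add $O(\delta)$ to $Z^2$ and to the diagonal of $\Sigma$, and $O(\delta/p)$ to its other entries. With (2), this verifies the hypotheses of Lemma A.1.

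On $\mathbb R^S$, let $\Pi_r$, $\Pi_c$ and $\Pi_0$ be the orthogonal projectors that average over rows, over columns and over all of $S$. Put $\Pi=(\Pi_r+\Pi_c)/2$. We obtain
$$\tfrac12x^\top\Sigma^{-1/2}x=1-(\Pi d)_x+O(\Lambda^{-14}),\qquad Z=1+\Pi_0d'+O(\Lambda^{-14}),$$
and also $\Sigma^{-1/2}=I+O(\Lambda^{-7})$.

*Step 2: one-cell units.* Equations (3) and (10) become
$$\begin{aligned}\alpha&\leftarrow(1-\gamma)\alpha+\gamma(I-\Pi)d+O(\gamma\Lambda^{-14}),\\ \beta&\leftarrow(1-\gamma_t)\beta+\gamma_t(I-\Pi_0)d'+O(\gamma_t\Lambda^{-14}).\end{aligned}$$
The linear part contracts constant vectors. On a mean-zero eigenvector of $\Pi$ with eigenvalue $1-\nu\in[0,1]$, it acts by
$$\begin{pmatrix}1-\gamma-\gamma\nu\Gamma_t&\gamma\nu(1-\Gamma_t)\\ \gamma_t(1-\Gamma_t)&1-\gamma_t-\gamma_t\Gamma_t\end{pmatrix}.$$
The diagonal is nonnegative, because $\gamma\Gamma_t$ and $\gamma_t\Gamma_t$ are $O(1/\Lambda)$ and $\gamma_t\le\frac12+\gamma'$. So both absolute row sums are at most one.

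The matrix is affine in $\nu$, with slope $O(1/\Lambda)$. Each entry of a product of at most $J$ such matrices is therefore a polynomial $\Phi$ in the eigenvalue with $|\Phi|\le1$, $|\Phi'|=O(\Lambda^2)$ and $|\Phi''|=O(\Lambda^4)$ on $[0,1]$. In terms of divided differences,
$$\Phi(\Pi)=\Phi(0)I+\Phi[0,\tfrac12]\,\Pi+\Pi(\Pi-\tfrac12)\,\Phi[0,\tfrac12,\Pi].$$
The matrix $\Pi(\Pi-\frac12)=\frac14(\Pi_r\Pi_c+\Pi_c\Pi_r)$ has entries $O(p^{-2})$, so its $\ell_2\to\ell_\infty$ norm is $O(1/p)$. Since $\|z\|\le p\|z\|_\infty$ on $\mathbb R^S$, the $\ell_\infty$ operator norm of $\Phi(\Pi)$ is $O(\Lambda^4)$.

Summing the initial error and the step errors with (7), the deviations at time $t+1$ are
$$O\big(\Lambda^4(p^{-1/3}+\Lambda\cdot\Lambda^{-14})\big)=O(\Lambda^{-9}).$$
This proves (a).

*Step 3: all patterns.* Let $R_t\subseteq R$ be the active training cells of $U$. On the coordinates of $U$, Step 1 gives
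$$\begin{aligned}w_U&\leftarrow(1-\gamma)w_U+\tfrac\gamma2N_{R_t}^\top u_U+O(\gamma\Lambda^{-7}\|u_U\|_1),\\ u_U&\leftarrow(1-\gamma_t)u_U+\gamma_t\sum_{x\in R_t}(1+O(\Lambda^{-7}))h_U(x)e_{y(x)}.\end{aligned}\tag{11}$$
As $R$ is connected, $N_R^\top N_R$ has a unit Perron vector $\hat w$ that is positive on the coordinates met by $R$. Put $\hat u=N_R\hat w$. Only finitely many such matrices occur up to relabeling, so the positive entries of $\hat w$ and $\hat u$ lie between constants depending only on $K$.

Suppose that $w_U\le EP_t\hat w$ on these coordinates and $u_U\le EQ_t\hat u$, where $P_t,Q_t$ are evaluated at $\lambda(R)$. Compare (11) with (5), using $N_{R_t}\le N_R$. The same bounds then hold at time $t+1$ with $E$ multiplied by $1+O((\gamma+\gamma_t)\Lambda^{-7})$.

Now suppose that $R\subseteq S$ and that the reverse bounds hold with some $E'>0$. Then $R_t=R$, and they persist with $E'$ lowered by $O((\gamma+\gamma_t)\Lambda^{-7}E)$.

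At time 1, $E$ and $E'$ can be taken to depend only on $K$. By (7), they change by $o(1)$ in total, whatever constants were assumed in (c). This closes the induction. ∎

### B.3 Claim II: held-out predictions and the Fourier fraction

By (9) and Proposition B.4, the network's scores are a positive multiple of $\sum_{U\ni x}\pi_Uh_U(x)(u_U-u_U^-)$, where:

- (S1) $0\le u_U\le CP_t(\lambda_U)$, and $u_U$ is supported on training labels of $U$. Also $0\le u_U^-\le CP_t(\lambda_U)/p$.
- (S2) If the training cells of $U$ form a connected set $R$, then $u_U\ge cP_t(\lambda(R))$ on the labels of $R$, and $u_U^-\ge c/p$ elsewhere.
- (S3) The scores at each input sum to zero.

**Lemma B.5.** For every $\tau>0$, the refit scores also have this form.

*Proof.* Fix a class $c$, and give $\mathbb R^S$ the norm
$$\|z\|_c=\max\Big\{\max_{y(x)=c}|z_x|,\ p\max_{y(x)\ne c}|z_x|\Big\}.$$
The Gram matrix $H_SH_S^\top$ has entries $\sum_U\pi_Uh_U(x)h_U(x')$. One-cell patterns give a diagonal matrix with entries $1+O(\Lambda^{-8})$. The remainder has row sums $O(\delta)$. By (8), in a row whose label is not $c$, only $O(\delta/p)$ of this sum lies in columns of label $c$. So $H_SH_S^\top-I$ has operator norm $o(1)$ for $\|\cdot\|_c$.

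It follows that $z=(1+\tau)(H_SH_S^\top+\tau I)^{-1}T_Se_c$ is within $o(1)$ of $T_Se_c$ in that norm. Hence $z_x\asymp1$ on class $c$, and $-z_x\asymp1/p$ elsewhere. By the dual formula for ridge regression, we may take
$$u_U(c)=\sum_{x\in S,\ y(x)=c}h_U(x)z_x,\qquad u_U^-(c)=-\sum_{x\in S,\ y(x)\ne c}h_U(x)z_x.$$
Now (S1) and (S2) follow from Proposition B.4(c), and (S3) follows from $T\mathbf 1=0$. ∎

Fix a held-out cell $x=(a,b)$ with label $y$. The next two arguments apply to both predictors.

**Early failure.** Let $1\le t\le J/2$. A pattern through $x$ with $u_U(y)>0$ has two cells of label $y$, so its size is at least four. By Lemma B.3(a) and translation invariance, the positive part of the true score is $O(q/p)$.

For each of the at least $\rho p/2$ training cells $(a,b')$, consider $U=(\{a\},\{b,b'\})$. Proposition B.4(c) with $R=\{(a,b')\}$ and $P_t(2)=1$ gives $w_U(a)\ge c$ and $\|u_U\|_1\le C$. Equation (11) gives $w_U(b)\ge-O(\Lambda^{-7})$. Thus $h_U(x)\ge c/2$, while $u_U^-(y)\ge c/p$ by (S2).

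The negative part of the true score is therefore at least $c'q$, and the true score is negative. By (S3), some wrong score is positive.

**Late recovery.** Let $(1-\frac1{10K})J\le t\le J$. By (S1) and (8), every wrong score is at most $C\mu_t/p$. The negative part of the true score obeys the same bound.

Let $\mathcal F_x$ be the family of rich patterns in which $x$ is light. Its weight does not depend on $x$. By Lemma B.1, every rich pattern belongs to some $\mathcal F_x$, so by Lemma B.3(b) this weight is at least $\mu_t/2$. By (E3′), the members complete at $x$ have weight at least $c\mu_t$.

Such a member has $|A|,|B|\ge2$. Its training cells $R=(A\times B)\setminus\{x\}$ are therefore connected and meet every coordinate, and they include the label $y$. Proposition B.4(c), (S2) and Lemmas B.1 and B.2 give
$$\pi_Uh_U(x)u_U(y)\ge c\,q^{|U|-2}P_t(\lambda(R))^2\ge c'\,p^{-6.5\cdot0.064}\,\omega_t(U)\ge c'p^{-1/2}\omega_t(U).$$
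The true score is thus at least $c\,p^{-1/2}\mu_t-C\mu_t/p$, which exceeds every wrong score.

**Fourier gain.** Put
$$\mathcal Q_t=\sum_U\pi_U\sum_{x\ne x',\ y(x)=y(x')}h_U(x)h_U(x').$$
For one column $h$,
$$p\|P_{\rm add}h\|^2=\sum_c\Big(\sum_{y(x)=c}h(x)\Big)^2-\frac{(\mathbf 1^\top h)^2}p,$$
and $(\mathbf 1^\top h)^2\le K^2\|h\|^2$ by confinement. Therefore
$$pA_H(H_t)=1+\mathcal Q_t/\|H_t\|_F^2+O(1/p),\qquad\|H_t\|_F^2\asymp p^2.$$

For $t\le J/2$, Lemma B.3(a) gives $\mathcal Q_t=O(pq)$. At time $J$, apply (E3′) to the rich patterns through each $x\in S$ and sum over $x$. The rich patterns contained in $S$ then have weight at least $cp^2\delta$. Each has a repeated sum, so it contributes at least $c\,\omega_J(U)$ to $\mathcal Q_J$. Hence $A_H(H_J)-A_H(H_t)\ge c\delta/p$.

### B.4 Assembly

Proposition B.4(b) gives training accuracy one. For $t\ge t_0:=\lceil8\log\Lambda/\gamma'\rceil=o(J)$, we have $1-s_t\le\Lambda^{-8}$. All training contrasts are then $m+O(\Lambda^{-7})$, and (4) proves (i). Claim II proves (ii)–(iv). ∎

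## Appendix C. The constant-gain theorem

Here $\gamma=\frac12$, $s_t=1-2^{-t}$ and $N=\lceil p^{7/4}\rceil$. The notation $\tilde O$ hides powers of $\log p$ that may depend on $J$, and $\epsilon$ stands for any array that is $\tilde O(p^{-1/2})$.

### C.1 Construction

**The profile.** For an angle $\varphi$, put $\chi=\mathbf 1\{\cos\varphi\ge\frac12\}$ and $g=\chi\cos\varphi$. The mean of $g$ is $d=\sqrt3/(2\pi)$. For a constant $\zeta>0$, define
$$\nu=(2+2\zeta^2d^2/\rho)^{-1/2},\qquad u=g-(1-\nu)d\chi,\qquad\Psi(\varphi,\varphi')=u(\varphi)\chi(\varphi')+\chi(\varphi)u(\varphi').$$
Note that $u>0.2$ wherever $\chi=1$.

For independent uniform angles, let $\Psi_k=\mathbb E[\Psi\cos k(\varphi+\varphi')]$. Let $\mathcal A=2\sum_{k\ge1}\Psi_k^2$, which is the variance of $\mathbb E[\Psi\mid\varphi+\varphi']$, and let $\mathcal B=\operatorname{Var}\Psi$.

The means of $\chi\cos k\varphi$ for $k=0,1,2,3$ are $\frac13,d,\frac d2,0$. At $\nu=0$, they give
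$$\Psi_1=2d\left(\tfrac16+\tfrac d4-d^2\right)>0.0879,\qquad\Psi_2=\tfrac12d^2(1-d)>0.0275,\qquad\mathcal B=\tfrac19+\tfrac d6-\tfrac{34}{81}d^2<0.1252.$$
So $\mathcal A/\mathcal B>0.135$ at $\nu=0$. Fix $\zeta$ so large that $\Psi_1>0$ and
$$\mathcal A\zeta^2/(\mathcal B\zeta^2+16\rho)>0.131.\tag{12}$$

**The dictionary.** For $j\le N$, draw $(k,o,o')\in\mathbb F_p^\times\times\mathbb F_p^2$ uniformly and independently. Give the left coordinate $a$ the angle $2\pi(ka-o)/p$, and the right coordinate $b$ the angle $2\pi(kb-o')/p$. Evaluating the profiles gives $\chi_j,g_j,u_j\in\mathcal E$ and a grid function $\Psi^j$. Put $\psi_j(c)=\cos(2\pi(kc-o-o')/p)$.

Two distinct coordinates receive a uniform pair of grid angles, conditioned to be distinct if the coordinates lie in the same block. Averaging $\Psi^j(x)\psi_j(c)$ over $o,o'$ gives $(\Psi_1+O(1/p))\cos(2\pi k(c-y(x))/p)$. By Hoeffding's inequality, with high probability the following averages over $j$ hold up to $\tilde O(p^{-7/8})$, for all coordinates $i\ne i'$, classes $c\ne c'$ and cells $x$:
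$$\begin{gathered}\overline{g_j(i)g_j(i')}=d^2,\qquad\overline{\Psi^j(x)\psi_j(c)}=\Psi_1T_{xc},\\ \overline{(\chi_j(i)-\tfrac13)(\chi_j(i')-\tfrac13)}=0,\qquad\overline{\psi_j(c)\psi_j(c')}=0.\end{gathered}\tag{13}$$
By the second line, the matrices with rows $(\chi_j-\frac13\mathbf 1)/\sqrt N$ and $\psi_j/\sqrt N$ have squared operator norm $\tilde O(p^{1/8})$.

Let $\mathcal V$ be spanned by the functions of $a$ alone, the functions of $b$ alone, and the eigenvectors of $\mathbb E[\Psi^j\Psi^{j\top}]$ with eigenvalue at least $p^{1/4}$. This kernel commutes with translations and has trace $O(p^2)$. So $\dim\mathcal V=O(p^{7/4})$, and the projector $P_{\mathcal V}$ has constant diagonal $O(p^{-1/4})$.

Let $H^0$ have columns $\Psi^j/\sqrt N$. The matrix Chernoff bound, with summands of norm $O(p^2/N)$, gives with high probability
$$\|(I-P_{\mathcal V})H^0\|^2=\tilde O(p^{1/4}).\tag{14}$$
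Fix a dictionary satisfying (13) and (14).

**The split.** With probability at least $1-1/p$:

- (F1) The split is regular. For each $j$ and each row or column, the sums of $\chi\cos$ and $\chi\sin$ of the varying angle over its training cells are $\rho dp+\tilde O(\sqrt p)$ and $\tilde O(\sqrt p)$.
- (F2) Every $v\in\mathcal V$ satisfies $\|v_S\|^2\ge\frac\rho2\|v\|^2$.

Here (F1) follows from Hoeffding's inequality. For (F2), apply the matrix Chernoff bound on $\mathcal V$ to $\sum_{x\in S}P_{\mathcal V}e_xe_x^\top P_{\mathcal V}$.

**The units.** Let $\omega>0$ be sufficiently small in terms of $p$. Put $b_*=m\zeta^2\Psi_1/(2\rho dp)$, and let $c(a)$ be the label of some training cell in row $a$. All hidden weights not listed equal $-\Theta$.

| Unit | Hidden weights | Head |
|---|---|---|
| Memory, $(a,b)\in S$ | $\frac12$ at $a$ and $b$ | $m\,e_{a+b}$ |
| Wave, $j\le N$ | $\omega^2$ where $\chi_j=1$ | $m\zeta\psi_j/(\rho dp\sqrt N)$ |
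| Row, $a\in\mathbb F_p$ | $\omega$ at $a$; $0$ at every $b$ | $0$ |
| Query, $a\in\mathbb F_p$ | $\omega$ at $a$; $0$ at each $b$ with $(a,b)\notin S$ | $(2^J-\frac32)b_*\,e_{c(a)}/\omega$ |

This uses $|S|+N+2p\le p^2$ units. Any further units are inactive and have zero heads. We first study the run with $\eta_V=0$.

### C.2 Claim I: dynamics, plateau, and network recovery

Row and query units have zero gradient, so their features halve at each update. We claim that for $t\le J$:

- each memory feature is $1+\epsilon$;
- where $\chi_j=1$, the weights of wave $j$ are positive and equal to $\zeta(s_tu_j+\epsilon)/(2\sqrt N)$.

Both hold at $t=0$. Assume them at time $t$. The waves add $O(m/p)$ to the logits, so all training contrasts are $m(1+\epsilon)$. Hence $\ell_x=\ell(m)(1+\epsilon)$, and $\varpi_x=(1+\epsilon)/p$ on wrong classes.

Divide the summed negative gradient by $m\ell(m)$. A memory unit then has $\phi=(1+\epsilon)x$. By (F1) and $\sum_c\psi_j(c)=0$, wave $j$ has $\phi_j=\zeta(g_j+\epsilon)/\sqrt N$.

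By (13), the waves add $\zeta^2(d^2+\epsilon)/(\rho p)$ to each off-diagonal entry of $\Sigma$, and $O(1/p)$ to each diagonal entry. With (2), Lemma A.1 applies. Using (F1),
$$\Sigma\mathbf 1=\nu^{-2}\mathbf 1+\epsilon,\qquad\Sigma(g_j-d\mathbf 1)=g_j-d\mathbf 1+\epsilon.$$
The lemma yields
$$x^\top\Sigma^{-1/2}x=2+\epsilon,\qquad\Sigma^{-1/2}\phi_j=\zeta\big(g_j-(1-\nu)d\mathbf 1+\epsilon\big)/\sqrt N.$$
Substitution in (3) completes the induction, and (4) gives (i).

By (13), the logits at a held-out cell $x=(a,b)$ are
$$b_*\big[s_tT_x+2^{-t}(2^J-\tfrac32)e_{c(a)}+\epsilon\big],$$
and $c(a)\ne y(x)$. The contrast against $c(a)$ is $b_*[2^{-t}(2^t-2^J+\frac12)+\epsilon]$. It is negative for $t<J$ and positive at $t=J$. At $t=J$, all other contrasts are positive too. This proves (ii).

### C.3 Claim II: Fourier growth and the refit

The wave block of $H_t$ is $\frac\zeta2(s_tH^0+E)$, where
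$$E_{xj}=\big(e_j(a)\chi_j(b)+\chi_j(a)e_j(b)\big)/\sqrt N,\qquad e_j=\epsilon.$$
In particular, $\|E\|_F^2=\tilde O(p)$.

**Fourier growth.** The memory block has centered energy $(\rho+o(1))p^2$, of which $O(p)$ lies in the range of $P_{\rm add}$. By Riemann sums, the two energies of $H^0$ are $(\mathcal B+o(1))p^2$ and $(\mathcal A+o(1))p^2$. Therefore
$$A_H(H_t)=\frac{\mathcal A\zeta^2s_t^2}{\mathcal B\zeta^2s_t^2+4\rho}+o(1).$$
The main term is strictly increasing in $t$ and vanishes at $t=0$. Since $s_J\ge\frac12$, (12) proves (iv).

**The initial refit.** For fixed $p$ and $\omega\to0$, the training Gram matrix at time 0 is $I+O(\omega^2)$. The kernel between a held-out cell and a training cell is $\omega^2$ if they share a row and zero otherwise, up to $O(\omega^4)$. The held-out scores are thus
$$\frac{\omega^2}{1+\tau_0}\sum_{b':\,(a,b')\in S}T_{(a,b')}+O(\omega^4).$$
The true score is negative, and the scores sum to zero. So the accuracy is zero and $E_{\rm ref}(0)>1$.

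**Later refits.** Let $t\ge1$. In $E$, split $\chi_j=\frac13\mathbf 1+(\chi_j-\frac13\mathbf 1)$. The first part maps into $\mathcal V$. For the second, fix one operand at a time and use the bound after (13). Its squared operator norm is at most $p\cdot\tilde O(p^{-1})\cdot\tilde O(p^{1/8})$.

The non-wave blocks have norm $O(1)$. With (14), this gives $\|(I-P_{\mathcal V})H_t\|^2=\tilde O(p^{1/4})$. By (F2), for every $z$,
$$\|H_tz\|^2\le C\|H_{t,S}z\|^2+\tilde O(p^{1/4})\|z\|^2.\tag{15}$$

Let $B^*$ have row $2\psi_j/(\zeta s_t\Psi_1\sqrt N)$ for wave $j$, and zero rows otherwise. Then $\|B^*\|_F^2=O(p)$ and $\|B^*\|^2=\tilde O(p^{1/8})$. By (13),
$$\|H_tB^*-T\|_F^2\le\tilde O(p^3p^{-7/4})+C\|E\|_F^2\|B^*\|^2=\tilde O(p^{5/4}).$$

Since $\tau_t\asymp1$, comparing the ridge objective at $\hat B$ and $B^*$ shows that $\Delta=\hat B-B^*$ satisfies
$$\|H_{t,S}\Delta\|_F^2+\|\Delta\|_F^2=\tilde O(p^{5/4}).$$
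Applying (15) to each column gives $\|H_t\Delta\|_F^2=\tilde O(p^{3/2})$. Hence $E_{\rm ref}(t)=\tilde O(p^{-1/2})$. A cell whose true score is not the strict maximum has squared error at least $\frac12$, which proves (iii).

### C.4 Assembly

Along the frozen-head run, no training preactivation vanishes, $F_t$ has the maximal possible rank $2p-1$, and $G_t\ne0$. The update (1) is therefore jointly continuous in the state and in $\eta_V$ at each of these states.

Conclusions (i)–(iv) follow from finitely many strict inequalities in quantities that are continuous there. They persist on a ball around the constructed weights for all sufficiently small $\eta_V>0$. There are finitely many splits, so one $\eta_V$ serves all that satisfy (F1) and (F2). ∎

Only the refit used (F2). For the quadratic-residue split, (F1) holds with $\rho=\frac12$. Indeed, quadratic Gauss sums have modulus $\sqrt p$, which gives regularity. Character sums over progressions are $O(\sqrt p\log p)$ by the Pólya–Vinogradov inequality, and partial summation gives the remaining sums. This proves the remark after Theorem 4.2.

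## References

[1] A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

[2] A. Kumar, K. Sankaranarayanan. Flat loss, evolving features: Grokking in modular addition. arXiv:2610.22593, 2026.

[3] K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817, 2023.

[4] M. Xu, G. Vardi, I. Safran. To grok grokking: Provable grokking in ridge regression. arXiv:2601.19791, 2026.

[5] M. A. Mohamadi, Z. Li, L. Wu, D. J. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332, 2024.

[6] N. Nanda, L. Chan, T. Lieberum, J. Smith, J. Steinhardt. Progress measures for grokking via mechanistic interpretability. ICLR, 2023.

[7] A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.

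[8] J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849, 2026.

[9] Y. Wang, J. Yao, L. Liu, P. Lu, Z.-Q. J. Xu. Probability-signature dynamics: Unpacking modular addition learning within two-layer networks. arXiv:2610.11833, 2026.

[10] B. L. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in deep feature learning: Data, compute, width, and luck. NeurIPS, 2023.

[11] V. Varma, R. Shah, Z. Kenton, J. Kramár, R. Kumar. Explaining grokking through circuit efficiency. arXiv:2309.02390, 2023.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12 (2012), 389–434.
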